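# Normal and Lévy Limits for a Local Polynomial Goodness-of-fit Statistic for Conditional Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Key-words:** Conditional distribution function, Cramér–von Mises statistic, Lebesgue constant, Local polynomial estimation, Stable law.

## Abstract

We study the null distribution of the Ducharme–Ferrigno statistic, which compares a local polynomial estimator of a conditional distribution function with a model. The dimension $d$ and the degree $p\ge1$ are fixed but arbitrary, and the kernel has compact support. Suppose that the design density is continuous and positive near the compact region under test, and that the sparsest smoothing window holds on average $c\log(h^{-d})$ observations, where $h\to0$ is the bandwidth. For $c>3/4$, and for all larger bandwidths, the statistic standardized by its conditional moments is asymptotically normal. This needs a nondegenerate weight but no smoothness of the model. For $0<c<3/4$, under added regularity conditions on the kernel, region, weight and densities, an affine normalization of the statistic converges to the one-sided stable law of index $1/2$. A general form of the threshold covers regions that reach the boundary of a convex support. The key step is a tail bound with optimal exponent for polynomial interpolation at random nodes. Above the threshold, we also treat local power and estimated parameters for the off-diagonal part of the statistic.

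## 1. Introduction

A regression model with a specified error law is a statement about the conditional distribution function $F(y\mid x)$ of a response $Y$ given $X\in\mathbb R^d$. All its ingredients can be checked at once by testing
$$H_0:\ F(y\mid x)=F_0(y\mid x).$$
Ducharme and Ferrigno (2012) use for this an integrated squared distance $T_n$ between $F_0$ and a local polynomial estimator of degree $p$ and bandwidth $h$. Their main result (Theorem 3.1 there) gives constants $a,\sigma$ such that
$$\frac{T_n-h^{-d/2}a\,(1+h\,\mathcal O_{as}(1))}{\sigma}\xrightarrow{L}N(0,1).\tag{1.1}$$
It assumes that $F_0$ and the design density are smooth, that the region under test avoids the boundary of the support, and that
$$nh^d/\log n\to\infty,\qquad nh^{2p+2+d/2}\to0.\tag{1.2}$$
The unspecified part of the centering has order $h^{1-d/2}$, so (1.1) supplies critical values only when $d=1$. Moreover, no bandwidth satisfies (1.2) when $d\ge4p+4$.

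Normal limits for statistics of this type go back to Hall (1984) and Härdle and Mammen (1993); Alcalá *et al.* (1999) treat local polynomials. Kernel-weighted $U$-statistics, used by Zheng (2000) for conditional distributions, require less. For conditional means, Kankanala and Zinde-Walsh (2024) need only $h\to0$ and $nh^d\to\infty$, with a bounded design density or even certain singular designs. Such statistics, however, do not invert a local Gram matrix. Local polynomial estimators do, and Seifert and Gasser (1996) showed that sparse windows then make the unconditional variance infinite. We know of no earlier result that locates the bandwidth at which this instability destroys the normal limit of $T_n$, or that identifies what replaces it.

We answer both questions for every $d$ and every $p\ge1$. About $h^{-d}$ windows are needed to cover the region under test, and what matters is whether the expected number of empty ones is below or above $h^{-d/4}$.

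- If it is polynomially smaller, $T_n$ is asymptotically normal with an exact, computable standardization (Theorem 3.1). The design density is subject only to upper and lower bounds. No smoothness of $F_0$ and no undersmoothing are needed.
- If it is polynomially larger, then under added regularity conditions $T_n$ has a Lévy limit (Theorem 3.2).

The critical case is left open.

Section 2 presents the estimator and the interpolation bound. Section 3 gives the two limit theorems. Sections 4 and 5 deal with local power and estimated parameters. All proofs are in Section 6.

## 2. The local polynomial estimator and its weights

Let $(X_i,Y_i)$, $i=1,\dots,n$, be *iid*, where $X$ has density $f$ and support $\mathcal S$. The point $x$ ranges over a compact set $\mathcal C\subset\mathcal S$. Put
$$M=h^{-d},\qquad \nu=nh^d.$$
Let $\Pi$ be the space of polynomials of degree at most $p\ge1$ on $\mathbb R^d$ and $N$ its dimension. Let $v(u)\in\mathbb R^N$ be the vector of monomials, with first entry $1$. With $u_i=(X_i-x)/h$, set
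$$\mathbf S_n(x)=\frac1\nu\sum_iK(u_i)v(u_i)v(u_i)^t,\qquad W_i(x)=\frac1\nu K(u_i)\,e_1^t\mathbf S_n(x)^{-1}v(u_i),$$
and put $W_i(x)=0$ when $\mathbf S_n(x)$ is singular. The estimator is
$$\hat F(y\mid x)=\sum_iW_i(x)\,\mathbb I\{Y_i\le y\}.$$
When $\mathbf S_n(x)$ is invertible, $\sum_iW_i(x)q(X_i)=q(x)$ for all $q\in\Pi$. The equivalent kernel is $\mathcal K(u)=e_1^t\mathbf S^{-1}v(u)K(u)$, where $\mathbf S=\int Kvv^t$.

*Assumption K:* $K$ is bounded, continuous and positive on a nonempty open set $\Omega\subset(-1,1)^d$, and zero elsewhere. We call $x+h\Omega$ the *window* at $x$.

*Assumption X:* $f$ is bounded near $\mathcal C$. For some $\gamma>0$, all $x\in\mathcal C$ and all small $h$, the window at $x$ contains a ball of radius $\gamma h$ on which $f\ge\gamma$.

*Assumption H:* $h\to0$ and $\nu\to\infty$.

Assumption X holds if $f$ is bounded above and away from zero near $\mathcal C$. It also holds if $f$ is so bounded on a convex body $\mathcal C=\mathcal S$ and $K(0)>0$. By Lebesgue's differentiation theorem, it implies that $f$ is essentially bounded away from zero on $\mathcal C$.

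In a window with exactly $N$ points the estimator interpolates the data, so we need to know how unstable random interpolation is. For a cube $Q$, write $\|q\|=\sup_Q|q|$ and
$$\Lambda_k(u_1,\dots,u_k)=\sup\{\|q\|:\ q\in\Pi,\ \max_{i\le k}|q(u_i)|\le1\}.$$
Thus $\Lambda_N$ is the Lebesgue constant of the nodes.

**Theorem 2.1:** *Let $u_1,u_2,\dots$ be independent and uniform on $Q$. There is $C=C(d,p)$ such that, for $t\ge2$,*
$$\frac1{Ct}\le\mathbb P(\Lambda_N>t)\le\frac{C(\log t)^p}{t},\qquad \mathbb P(\Lambda_{N+1}>t)\le\frac{C(\log t)^p}{t^{1+1/p}}.$$

The lower bound is an instance of a general fact about matrices with *iid* rows (Gregoratti and Maran, 2020). The substance lies in the upper bounds: applying the usual polynomial small-ball inequality to one node gives only $t^{-1/p}$ for $\Lambda_N$. Because the true exponent is always $1$, the threshold below does not depend on $p$.

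## 3. The test statistic and its two limits under $H_0$

For a weight $w^*\ge0$, the statistic is
$$T_n=nh^{d/2}\int_{\mathcal C}\int_{\mathbb R}\big(\hat F(y\mid x)-F_0(y\mid x)\big)^2w^*(x,y)\,dy\,dx.$$
Write $\tau_{y,y'}(x)=F_0(y\wedge y'\mid x)-F_0(y\mid x)F_0(y'\mid x)$. The variance in (1.1) is
$$\sigma^2=2\int\Big(\int\mathcal K(u)\mathcal K(u-s)\,du\Big)^2ds\ \int_{\mathcal C}\iint\frac{\tau_{y,y'}(x)^2}{f(x)^2}\,w^*(x,y)w^*(x,y')\,dy\,dy'\,dx.$$

*Assumption W:* $\int w^*(x,y)\,dy$ is bounded on $\mathcal C$, and $\sigma>0$.

Let $m_n$ and $s_n^2$ be the mean and variance of $T_n$ under $H_0$, given the design $X_1,\dots,X_n$. Both can be computed without knowing $f$. For instance, with $B_n(x,y)=\sum_iW_i(x)F_0(y\mid X_i)-F_0(y\mid x)$,
$$m_n=nh^{d/2}\iint\Big(\sum_iW_i(x)^2\tau_{y,y}(X_i)+B_n(x,y)^2\Big)w^*(x,y)\,dy\,dx.$$

Call *cells* the closed cubes of the grid $h\mathbb Z^d$ that meet $\mathcal C$. For a cell $I$, put
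$$\lambda_I=\min_{x\in I\cap\mathcal C}n\,\mathbb P(X\in x+h\Omega),\qquad \rho_n=\frac{\log\sum_Ie^{-\lambda_I}}{\log M}.$$
Roughly, $M^{\rho_n}$ is the expected number of cells with an empty window. Smoothness enters only the second part of the next theorem.

*Assumption F($\beta$), $\beta>0$:* For each $x\in\mathcal C$ and $y$ there is $q_{x,y}\in\Pi$ with $|F_0(y\mid x')-q_{x,y}(x')|\le C|x'-x|^\beta$ for all $x'\in\mathcal S$ within a fixed distance of $x$. The constant $C$ does not depend on $x,y$.

**Theorem 3.1:** *Suppose $H_0$, Assumptions K, X, H, W, and $\limsup\rho_n<1/4$.*

*a) We have*
$$\sup_z\Big|\mathbb P\Big(\frac{T_n-m_n}{s_n}\le z\ \Big|\ X_1,\dots,X_n\Big)-\Phi(z)\Big|\xrightarrow{P}0.$$

*b) If also F($\beta$) holds and $nh^{d+2\beta}\to0$, then $s_n\xrightarrow{P}\sigma$ and $m_n-a_n\xrightarrow{P}0$ for some constants $a_n$. Hence $(T_n-a_n)/\sigma\xrightarrow{L}N(0,1)$.*

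The first condition in (1.2) gives $\rho_n\to-\infty$. The second implies the bandwidth condition in b) with $\beta=p+1$. Thus the theorem covers the setting of (1.1), and both parts admit bandwidths in every dimension.

For the other side of the threshold we add regularity conditions, with some constants $C,\gamma>0$.

*Assumption L:*

*a)* $\Omega$ is convex and $\operatorname{vol}\{0<K<s\}\le Cs^\gamma$ for $s>0$.

*b)* $\mathcal S$ is convex or is a neighborhood of $\mathcal C$. Every ball of radius $r\le\gamma$ centered in $\mathcal C$ meets $\mathcal C$ in volume at least $\gamma r^d$.

*c)* $F_0$ has a density $f_0(y\mid x)$ that is continuous on $\mathcal S\times\mathbb R$. The joint density $f(x,y)=f(x)f_0(y\mid x)$ satisfies $\int|f(x,y)-f(x',y)|\,dy\le C|x-x'|$ on $\mathcal S$. The weight $w^*$ is $f_0$ times a positive continuous function.

Part a) holds for the uniform, Epanechnikov and biweight kernels.

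**Theorem 3.2:** *Suppose $H_0$, Assumptions K, X, H, W, L, and $\rho_n\to\rho>1/4$. There are constants $a_n$ and $b_n=M^{2\rho-1/2+o(1)}$ such that*
$$\frac{T_n-a_n}{b_n}\xrightarrow{L}\mathcal L,\qquad\text{where }\ \mathbb Ee^{-s\mathcal L}=e^{-\sqrt s}\quad(s\ge0).$$

In standard designs the threshold is explicit. Put
$$c_n=\operatorname{vol}(\Omega)\,\big(\min_{\mathcal C}f\big)\,\frac{nh^d}{\log(h^{-d})}.$$

**Corollary 3.3:** *Suppose $H_0$ and Assumptions K, X, H, W, L. Consider either of the following cases.*

*i) $\mathcal S$ is a neighborhood of $\mathcal C$. Set $c^*=3/4$.*

*ii) $X$ is uniform on $\mathcal C=[0,1]^d$ and $\Omega=(-1,1)^d$. Set $c^*=\max_{0\le k\le d}2^k(3/4-k/d)$.*

*If $c_n\to c\in[0,\infty)$ with $c\ne c^*$, then some deterministic affine normalization of $T_n$ converges to $N(0,1)$ if and only if $c>c^*$.*

Assumption L is not needed for the normal side of case i). If $f$ is continuous and positive near $\mathcal C$, then $\liminf c_n>3/4$ already implies $\limsup\rho_n<1/4$. Below the threshold we make no claim about normalizations that depend on the design.

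## 4. Power against local alternatives

Let $\mathcal I_i(y)=\mathbb I\{Y_i\le y\}-F_0(y\mid X_i)$. The off-diagonal part of $T_n$ is
$$U_n=nh^{d/2}\sum_{i\ne j}\iint W_i(x)W_j(x)\mathcal I_i(y)\mathcal I_j(y)\,w^*(x,y)\,dy\,dx.$$
It combines two familiar devices: smoothing the null model (Härdle and Mammen, 1993) and deleting the diagonal (Zheng, 2000). Let $\tilde s_n^2$ be its conditional variance under $H_0$. The proof of Theorem 3.1 b) shows that $U_n=T_n-m_n+o_p(1)$ under the conditions stated there. The advantage of $U_n$ is that its local power requires no bias condition.

**Theorem 4.1:** *Suppose Assumptions K, X, H, W and $\limsup\rho_n<1/4$. Let the true conditional distribution function be $F_0+(nh^{d/2})^{-1/2}R$, where $R(y\mid x)$ is bounded and measurable. Then*
$$U_n/\tilde s_n\xrightarrow{L}N\Big(\sigma^{-1}\iint R^2w^*,\ 1\Big).$$

Ducharme and Ferrigno (2012) obtain this shift for $T_n$ when $d=1$, under additional conditions that include $nh^{3/2}\to\infty$.

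## 5. Models with estimated parameters

Now let $F_0=F_{\theta_0}$ and $w^*=w^*_{\theta_0}$ belong to families indexed by a finite-dimensional parameter. Write $U_n(\theta)$ and $\tilde s_n(\theta)$ for the quantities computed from $F_\theta$ and $w^*_\theta$.

*Assumption E:* $\hat\theta-\theta_0=O_p(n^{-1/2})$. Uniformly in $(x,y)$, $F_\theta-F_{\theta_0}=(\theta-\theta_0)^t\dot F+O(|\theta-\theta_0|^2)$ with $\dot F$ bounded. Near $\theta_0$, $|w^*_\theta-w^*_{\theta_0}|\le|\theta-\theta_0|\,\bar w$, where $\int\bar w(x,y)\,dy$ is bounded.

**Theorem 5.1:** *Suppose $F=F_{\theta_0}$, Assumptions K, X, H, W, E, and $\limsup\rho_n<1/4$. Then $U_n(\hat\theta)/\tilde s_n(\hat\theta)\xrightarrow{L}N(0,1)$.*

## 6. Technical details

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, the cell or the sample, and $\asymp$ for a two-sided bound. Statements involving $n$ are for $n$ large. We use three standard tools.

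- *Remez inequality* (Brudnyi and Ganzburg, 1973). If $P\ne0$ has degree at most $k$ on a cube in $\mathbb R^m$, the proportion of the cube on which $|P|\le s\sup|P|$ is at most $4ms^{1/k}$.
- *Efron–Stein inequality* (Boucheron *et al.*, 2013, Theorem 3.1). For a function $V$ of independent observations, $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$ whenever $V_i$ does not involve observation $i$.
- *Mecke formula* (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\mathcal P$ with intensity $\mu$, the expected sum of $g(J,\mathcal P)\ge0$ over the $k$-subsets $J$ of $\mathcal P$ is $\frac1{k!}\int\mathbb Eg(J,\mathcal P\cup J)\,d\mu^k(J)$.

### 6.1 Proof of Theorem 2.1

By affine invariance, take $Q=[0,1]^d$. For $u=(u_1,\dots,u_N)$ let $D(u)=\det(v(u_1),\dots,v(u_N))$. When $D(u)\ne0$, let $q_1,\dots,q_N$ be the Lagrange basis, so that $q_j(u_m)=\delta_{jm}$ and $\Lambda_N\asymp\max_j\|q_j\|$.

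Fix $a\in Q$ and put $g_j(u)=q_j(a)=D_j(u)/D(u)$, where $D_j$ is $D$ with $u_j$ replaced by $a$. The polynomials $D$ and $D_j$ are nonzero, because $v(a)\ne0$ and the vectors $v(x)$ span $\mathbb R^N$. The following identity expresses each $g_i$ through Jacobians of logarithms.

**Lemma 6.1:** *Suppose that $D$ and all $D_j$ are nonzero at $u$. With $b=a-u_i$,*
$$g_i=\sum_{A\subset\{1,\dots,N\}\setminus\{i\},\ |A|\le p}\ \frac1{|A|!}\det\big(b\cdot\nabla_{u_m}\log|g_j|\big)_{m,j\in A},\tag{6.1}$$
*where the empty determinant is $1$.*

**Proof:** The matrix $\mathbf D=(b\cdot\nabla q_j(u_m))_{m,j}$ represents the operator $b\cdot\nabla$ on $\Pi$ in the Lagrange basis. Taylor's formula gives $g_i=\sum_{r\le p}(\mathbf D^r)_{ii}/r!$.

Since $\mathbf D$ is nilpotent, $\det(\mathrm{Id}-s\mathbf D)=1$. By Cramer's rule, $\sum_rs^r(\mathbf D^r)_{ii}$ is therefore the $(i,i)$ cofactor of $\mathrm{Id}-s\mathbf D$. Comparing coefficients,
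$$(\mathbf D^r)_{ii}=\sum_{|A|=r,\ i\notin A}\det(-\mathbf D_{AA}).$$

Differentiate the interpolation conditions with respect to the node $u_m$ in direction $b$. This shows that the derivative of the polynomial $q_j$ is $-\mathbf D_{mj}q_m$. Hence $b\cdot\nabla_{u_m}\log|g_j|=-g_m\mathbf D_{mj}/g_j$. Conjugation by a diagonal matrix preserves principal minors, and (6.1) follows. ∎

**Proof of Theorem 2.1.** Let $E\subset Q^N$ be the set on which $|\log|g_j||\le pN\log t$ for all $j$. The polynomials $D,D_j$ are bounded on $Q^N$ and have degree at most $pN$. The Remez inequality thus gives $\operatorname{vol}(E^c)\lesssim1/t$.

Expand each determinant in (6.1) by rows. It becomes a combination, with bounded coefficients, of Jacobians of $(\log|g_j|)_{j\in A}$ with respect to one coordinate of each $u_m$, $m\in A$.

Fix all other coordinates. A regular preimage of a given value is a nondegenerate solution of one of $2^{|A|}$ systems $D_j=\pm z_jD$, $j\in A$. By Bézout's theorem there are at most $(2pN)^{|A|}$ such solutions. The image of $E$ lies in a cube of side $2pN\log t$. By the area formula, the absolute Jacobian therefore has integral $\lesssim(\log t)^{|A|}$ over $E$. Consequently
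$$\int_E|g_i|\lesssim(\log t)^p,\qquad\text{and so}\qquad\mathbb P(|g_i|>t)\lesssim(\log t)^p/t.$$
Letting $a$ range over $N$ fixed points with nonzero determinant proves the upper bound for $\Lambda_N$.

Next, the vectors $v(u_1),\dots,v(u_{N+1})$ satisfy a linear relation. At the cost of a factor $N+1$, suppose that its largest coefficient is the last. Then $|q(u_{N+1})|\le\sum_{i\le N}|q(u_i)|$ for all $q\in\Pi$. If $\Lambda_{N+1}>t$, then $\Lambda_N>t$, and the largest Lagrange polynomial $q_j$ of the first $N$ nodes satisfies $\|q_j\|>t/N$ and $|q_j(u_{N+1})|\le1$. Given those nodes, the last event has probability $\lesssim t^{-1/p}$ by the Remez inequality. This proves the bound for $\Lambda_{N+1}$.

For the lower bound, exchange two generic interior nodes in three moves:
$$(u_1,u_2)\to(u_*,u_2)\to(u_*,u_1)\to(u_2,u_1).$$
One of these moves changes the sign of $D$. So, for an open set of values of $N-1$ nodes, the polynomial $q(x)=D(\dots,x,\dots)$ exceeds some $\delta>0$ on a fixed ball in $Q$ and is below $-\delta$ on a translate of that ball in $Q$. It is uniformly Lipschitz and has a zero on every segment joining corresponding points of the two balls. Hence $\operatorname{vol}\{x\in Q:|q(x)|\le s\}\gtrsim s$ for small $s$. For such $x$, the Lagrange polynomial $q/q(x)$ has norm at least $\delta/s$. ∎

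### 6.2 Proof of Theorem 3.1

Assumption X gives $\lambda_I\asymp\nu$. Let $I^+$ be the cube of side $3h$ concentric with $I$. It contains the windows at all points of $I$. Let $L_{I,k}$ be the largest value of $\Lambda_k$, computed with $Q=I^+$, over the $k$-subsets of design points in $I^+$. Put $L_{I,k}=1$ if there is no such subset, and write $L_I=L_{I,N}$.

A full-rank weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems. This is Jacobi's theorem; see Ben-Tal and Teboulle (1990). Applying it to the data $\operatorname{sign}W_i(x)$ gives
$$\sum_i|W_i(x)|\le L_I,\qquad x\in I.\tag{6.2}$$

**Lemma 6.2:** *Fix $\varepsilon\in(0,1)$. Each cell $I$ can be classified as regular or irregular, from the design points in $I^+$, so that the following hold.*

*a) If $I$ is regular, $I^+$ contains $\lesssim\nu$ points, and $\|\mathbf S_n(x)^{-1}\|\lesssim1$ on $I\cap\mathcal C$. In particular $|W_i(x)|\lesssim1/\nu$ there, and the window at $x$ contains $\gtrsim\nu$ points.*

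*b) For $k=N$ and $0\le r<1$, and for $k=N+1$ and $0\le r<1+1/p$,*
$$\mathbb E\big(L_{I,k}^r\,\mathbb I\{I\text{ irregular}\}\big)\lesssim\nu^{-1}e^{-(1-\varepsilon)\lambda_I}.$$

*The same is true if the sample size is Poisson with mean $n$.*

**Proof:** Write $I=z+h[0,1]^d$. For $s\in[0,1]^d$ and $q$ in the unit sphere of $\Pi$, the function $K(u-s)q(u-s)^2$ is positive almost everywhere on $s+\Omega$. Choose a compact subset $A$ of $s+\Omega$ on which it is positive, omitting a volume as small as we wish. The function remains bounded away from zero on $A$ for all nearby pairs $(s,q)$.

By compactness, finitely many sets $A$ serve all pairs. Retain those that serve some pair with $z+hs\in\mathcal C$. Since $f$ is bounded, we can arrange that each retained set satisfies $n\mathbb P(X\in z+hA)\ge(1-\varepsilon/4)\lambda_I$.

Call $I$ regular if each retained $z+hA$ contains at least $\delta\nu$ points and $I^+$ contains at most $\nu/\delta$ points. This gives a).

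Let $\mathcal B$ be the event that one of the former counts is below $\delta\nu$ or the latter exceeds $\nu/\delta-N-1$. A binomial or Poisson count with mean $\mu$ is below $\delta\nu$ with probability at most $\exp(a\delta\nu-(1-e^{-a})\mu)$, for any $a>0$. It exceeds $b$ with probability at most $\exp(2\mu-b)$. Taking $a$ large and then $\delta$ small gives
$$\mathbb P(\mathcal B)\lesssim e^{-(1-\varepsilon/2)\lambda_I}\tag{6.3}$$
for sample sizes between $n-N-1$ and $n$, and for the Poisson sample.

If $I$ is irregular, then $\mathcal B$ holds after any $k$ points are deleted. Sum over $k$-subsets, using independence or the Mecke formula. The expectation in b) is then $\lesssim(1+\nu^k\,\mathbb E\Lambda_k^r)e^{-(1-\varepsilon/2)\lambda_I}$, where $\mathbb E\Lambda_k^r$ refers to uniform nodes. This moment is finite by Theorem 2.1, and powers of $\nu$ are absorbed because $\lambda_I\asymp\nu$. ∎

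Let $r>0$ be as in b), let $s\ge r$, and let $\mathcal F$ be any deterministic family of cells. Subadditivity of $x^{r/s}$ and Hölder's inequality give
$$\mathbb E\Big[\Big(\sum_{I\in\mathcal F\text{ irregular}}L_{I,k}^s\Big)^{r/s}\Big]\lesssim\nu^{-1}M^\varepsilon\Big(\sum_{I\in\mathcal F}e^{-\lambda_I}\Big)^{1-\varepsilon}.\tag{6.4}$$

Let $\mathcal C_0$ be the part of $\mathcal C$ in regular cells. Let $T^0$ and $U^0$ be $T_n$ and $U_n$ with the integral in $x$ restricted to $\mathcal C_0$. Write $\mathbb E_X$ for expectation given the design, $m^0=\mathbb E_XT^0$, and $s_0^2,\tilde s_0^2$ for the conditional variances of $T^0,U^0$. Then
$$T^0-m^0=\sum_i\xi_i+U^0,\qquad U^0=\sum_{j<i}\zeta_{ij},$$
where
$$\xi_i=nh^{d/2}\int_{\mathcal C_0}\!\int\big(W_i^2(\mathcal I_i^2-\mathbb E_X\mathcal I_i^2)+2W_i\mathcal I_iB_n\big)w^*,\qquad\zeta_{ij}=2nh^{d/2}\int_{\mathcal C_0}\!\int W_iW_j\mathcal I_i\mathcal I_jw^*.$$
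These terms are conditionally orthogonal, so $s_0\ge\tilde s_0$. Lemma 6.2 a) gives $|B_n|\lesssim1$ on $\mathcal C_0\times\mathbb R$, and
$$|\xi_i|\lesssim h^{d/2}\Big(\nu^{-1}+\sup_{\mathcal C_0\times\mathbb R}|B_n|\Big),\qquad|\zeta_{ij}|\lesssim h^{d/2}/\nu.\tag{6.5}$$

**Lemma 6.3:** $\tilde s_0^2\xrightarrow{P}\sigma^2$.

**Proof:** Extend $w^*$ by zero outside $\mathcal C$, and put $\Gamma_n=\nu\sum_iW_i(x)W_i(x+hs)\tau_{y,y'}(X_i)$. Expanding $\sum_{j<i}\mathbb E_X\zeta_{ij}^2$ gives
$$\tilde s_0^2=2\int\Gamma_n^2\ \mathbb I\{x,x+hs\in\mathcal C_0\}\,w^*(x,y)w^*(x+hs,y')\,dx\,ds\,dy\,dy'+O(1/\nu).\tag{6.6}$$
Here $s\in[-2,2]^d$, and the error comes from the terms $i=j$. Where the indicator is $1$, $\Gamma_n$ is uniformly bounded.

By continuity of translations in $L^1$, we may replace $w^*(x+hs,y')$ by $w^*(x,y')$. By the same continuity applied to $\mathbb I_{\mathcal C}$, and by Lemma 6.2 b), the indicator tends to $1$ in measure.

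Let $g$ be bounded and let $\varphi$ be bounded with compact support. The average $\nu^{-1}\sum_i\varphi((X_i-x)/h)g(X_i)$ has variance $O(1/\nu)$. At Lebesgue points of $fg$, its mean tends to $f(x)g(x)\int\varphi$. Apply this to $\mathbf S_n(x)$, to $\mathbf S_n(x+hs)$, and to the sum that stands between their inverses in $\Gamma_n$. For almost every $(x,s,y,y')$ we get
$$\Gamma_n\xrightarrow{P}\frac{\tau_{y,y'}(x)}{f(x)}\int\mathcal K(u)\mathcal K(u-s)\,du.$$
Bounded convergence finishes the proof. ∎

**Lemma 6.4:** *Given the design, the Kolmogorov distance of $(T^0-m^0)/s_0$ from $N(0,1)$ is $\lesssim(h^d(1+s_0^2)/s_0^4)^{1/5}$. The same holds for $U^0/\tilde s_0$, with $\tilde s_0$ in place of $s_0$. The constants do not depend on $F_0$.*

**Proof:** We use martingales, as in Hall (1984). All expectations are conditional on the design. Put $\zeta_i=\sum_{j<i}\zeta_{ij}$. The variables $\xi_i+\zeta_i$ are martingale differences; let $V$ be the sum of their variances given the past. By the theorem of Heyde and Brown (1970), the distance is
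$$\lesssim\Big(s_0^{-4}\Big[\sum_i\mathbb E(\xi_i+\zeta_i)^4+\operatorname{Var}V\Big]\Big)^{1/5}.$$

Only points in the cubes $I^+$ of regular cells contribute. For two such points, write $i\sim j$ if $|X_i-X_j|_\infty\le4h$. Each $i$ has $\lesssim\nu$ such neighbors, and $\zeta_{ij}=0$ unless $|X_i-X_j|_\infty\le2h$.

Given $Y_i$, the variable $\zeta_i$ is a sum of independent centered terms. So (6.5) gives $\mathbb E\zeta_i^4\lesssim h^{2d}/\nu^2$, and also $\sum_i\mathbb E\xi_i^4\lesssim h^ds_0^2$.

Next, $V=\sum_i\mathbb E\xi_i^2+2\sum_jV_j'+\sum_iV_i''$, where
$$V_j'=\sum_{i>j}\mathbb E(\xi_i\zeta_{ij}\mid Y_j),\qquad V_i''=\mathbb E(\zeta_i^2\mid Y_1,\dots,Y_{i-1}).$$
The $V_j'$ are independent, and the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\sum_jV_j'\lesssim\frac{h^d}{\nu}\sum_j\sum_{i\sim j}\mathbb E\xi_i^2\lesssim h^ds_0^2.$$
The variables $V_i''$ and $V_k''$ are independent unless $i\sim k$. Hence $\operatorname{Var}\sum_iV_i''\lesssim n\nu\,h^{2d}/\nu^2=h^d$. For $U^0$, set $\xi_i=0$. ∎

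**Proof of Theorem 3.1.** Put $\mathcal R_n=\nu M^{-1/2}\sum_{I\text{ irregular}}L_I^2$, a function of the design. By (6.2), $|T_n-T^0|+|U_n-U^0|\lesssim\mathcal R_n$. The same bound then holds for $|m_n-m^0|$, $|s_n-s_0|$ and $|\tilde s_n-\tilde s_0|$. By (6.4),
$$\mathbb E\,\mathcal R_n^{r/2}\lesssim M^{-r/4+\varepsilon+(1-\varepsilon)\rho_n}.$$
This tends to $0$ if $r$ is close to $1$ and $\varepsilon$ is small. Lemmas 6.3 and 6.4 now give a).

Under F($\beta$), we have $B_n=\sum_iW_i(x)\big(F_0(y\mid X_i)-q_{x,y}(X_i)\big)=O(h^\beta)$ on $\mathcal C_0$. Thus $\sum_i\mathbb E_X\xi_i^2\lesssim\nu^{-1}+\nu h^{2\beta}\to0$, and $s_n\xrightarrow{P}\sigma$.

Finally, delete one design point while keeping the normalizing constants. This affects a bounded number of cells.

- If such a cell is regular before and after, $\mathbf S_n^{-1}$ changes by $O(1/\nu)$ and each remaining weight by $O(\nu^{-2})$. Its contribution to $m^0$ changes by $\lesssim h^{d/2}(\nu^{-1}+h^{2\beta})$.
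- Otherwise its contribution changes by $\lesssim\nu h^{d/2}$. Given the deleted point, this case has probability $\lesssim e^{-\delta'\nu}$ for some $\delta'>0$, by (6.3).

The Efron–Stein inequality yields $\operatorname{Var}m^0\lesssim\nu(\nu^{-1}+h^{2\beta})^2+\nu^3e^{-\delta'\nu}\to0$. Take $a_n=\mathbb ET^0$. ∎

### 6.3 Proof of Theorem 3.2

Theorem 2.1 determines the tail of the weights only up to logarithms, whereas a stable limit requires an asymptotically exact scaling relation. The next lemma provides one. It rests on a very small displacement of the nodes that multiplies all large weights by $\alpha$ and divides volume by $\alpha$.

Take $Q=[-1,2]^d$. For $D(u)\ne0$ and $j\in A\subset\{1,\dots,N\}$, define
$$P_A=\bigwedge_{i\in A}v(u_i),\qquad E_A=\frac{P_A}{|P_A|},\qquad r_{A,j}=\frac{|P_{A\setminus j}|}{|P_A|},$$
with $P_\emptyset=E_\emptyset=1$. The number $1/r_{A,j}$ is the distance from $v(u_j)$ to the span of the other $v(u_i)$, $i\in A$. So $r_{A,j}$ increases with $A$, and for the full set it is the Euclidean norm of the coefficients of $q_j$. Thus $\max r_{A,j}\asymp\Lambda_N$.

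**Lemma 6.5:** *There is $\kappa=\kappa(d,p)\in(0,1/4]$ with the following property. Fix $\alpha\ge1$ and $0<\eta<\kappa/6$. Call $(u,u')$ a matched pair if $\max r_{A,j}(u)\le t^{1+2\eta}$ and*
$$|u'-u|+\max|E_A(u')-E_A(u)|+t^{-1}\max|r_{A,j}(u')-\alpha r_{A,j}(u)|\le t^{-\kappa/2}.$$
*Let $\varphi,\tilde\varphi$ be nonnegative, bounded by $\min(1,\Lambda_N^2/t^2)$, and zero outside $Q^N$. Suppose that $|\tilde\varphi(u)-\varphi(u')|\le t^{-2\eta}$ for all matched pairs, except for $u$ in a set of volume at most $t^{-1-\eta}$. Then, uniformly over such functions as $t\to\infty$,*
$$\int\tilde\varphi=(\alpha+o(1))\int\varphi+O(t^{-1-\eta/2}).$$

**Proof:** We use Hironaka's resolution of singularities, whose application to such integrals goes back to Atiyah (1970); see Watanabe (2009, Theorem 2.3). For a nonzero real polynomial $P$, it provides locally a proper analytic map $\pi$ that is an isomorphism over $\{P\ne0\}$. In suitable charts, $P\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing analytic functions.

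Apply this to $P=\prod_A|P_A|^2$ and take a smooth partition of unity. Integrals over $Q^N$ become finite sums of integrals over charts $z\in(-1,1)^{dN}$, with respect to
$$\omega(z)\,d\mu(z),\qquad d\mu=V(z)\prod_a\frac{dz_a}{|z_a|},\qquad V(z)=\prod_a|z_a|^{k_a}.$$
Here the $k_a\ge1$ are integers and $\omega\ge0$ is Lipschitz. We choose the charts so that the nonvanishing factors extend, still nonvanishing, beyond the closed cube.

Each factor $|P_A|^2$ is also a monomial times a nonvanishing function, and its exponents are even. A real analytic function bounded by the absolute value of a monomial is divisible by that monomial. So $P_A$ is a monomial times a nonvanishing analytic vector. It follows that $E_A$ is Lipschitz on each orthant. It also follows that each $r=r_{A,j}$ equals $\prod_a|z_a|^{-m_a}$ times a positive analytic function, with integers $m_a$.

Theorem 2.1, applied on a larger cube, shows that $\int r^s\,d\mu<\infty$ for all $0<s<1$. Therefore
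$$m_a\le k_a\ \text{ for all }a,\qquad\text{and so}\qquad r\lesssim1/V.\tag{6.7}$$

We have $\mu\{V\le s\}\le s^{1-o(1)}$ as $s\to0$, and $\varphi,\tilde\varphi\lesssim\min(1,(tV)^{-2})$. Restricting either integral to $t^{-1-\eta}\le V\le t^{-1+\eta}$, or to a fixed multiple of this range, therefore costs at most $t^{-1-\eta+o(1)}$. This region has measure at most $t^{-1+\eta+o(1)}$.

Choose $\kappa$ so that $4\kappa\sum_ak_a\le1$ in every chart. In the region, some coordinate satisfies $|z_a|\le t^{-2\kappa}$. Let $\chi_a(z)$ be proportional to $(\log(1/|z_a|)/\log t-\kappa)_+$, with $\sum_a\chi_a=1$. The normalizing sum is at least $\kappa$.

Fix $a$, and obtain $z'$ from $z$ by multiplying $z_a$ by $\alpha^{-1/k_a}$. Then
$$d\mu(z)=\alpha\,d\mu(z'),\qquad\chi_a(z)=\chi_a(z')+O(1/\log t).$$
Where $\chi_a(z)>0$ we have $|z_a|\le t^{-\kappa}$, so $\pi$, $E_A$ and $\omega$ change by $O(t^{-\kappa})$. By (6.7), there are two cases for each $r$.

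- If $m_a=k_a$, then $r(z')=\alpha r(z)(1+O(t^{-\kappa}))$.
- If $m_a<k_a$, then $r(z)$ and $r(z')$ are both $\lesssim|z_a|/V(z)$.

In both cases $|r(z')-\alpha r(z)|\lesssim t^{1+\eta-\kappa}$. Hence $(\pi z,\pi z')$ is a matched pair.

In the integral of $\tilde\varphi(\pi z)\omega(z)\chi_a(z)$ over the region, we may now replace $\tilde\varphi(\pi z)\omega(z)$ by $\varphi(\pi z')\omega(z')$, at a cost of at most $t^{-1-\eta+o(1)}$. Change variables to $z'$, and sum over $a$ and over the charts. ∎

**Proof of Theorem 3.2.** Since $\rho>0$ and $\lambda_I\asymp\nu$, we have $\nu=O(\log M)$ and $n=M^{1+o(1)}$. With probability tending to one, no $I^+$ contains more than $(\log M)^2$ points, for a fixed or a Poisson sample size.

*Step 1: reduction to interpolating windows.* Write
$$T_n=T^0+\nu M^{-1/2}Z,\qquad Z=M\int_{\mathcal C\setminus\mathcal C_0}\int(\hat F-F_0)^2w^*.$$
Each regular cell contributes $\lesssim\nu M^{-1/2}$ to $T^0$, so the Efron–Stein inequality gives $\operatorname{Var}T^0\lesssim\nu^3$. It therefore suffices to find $t=M^{\rho+o(1)}$ with $Z/t^2\xrightarrow{L}\mathcal L$. We then take $a_n=\mathbb ET^0$ and $b_n=\nu M^{-1/2}t^2$, which grows polynomially because $\rho>1/4$.

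Call a term *negligible* if it is $O_p(M^e)$ for some $e<2\rho$. By (6.4), the sums of $L_I$, $L_I^2$ and $L_{I,N+1}^2$ over irregular cells are $O_p(M^e)$. Taking $\varepsilon$ small makes $e$ as close as we wish to $\rho$, $2\rho$ and $2\rho p/(p+1)$ respectively. For small $\varepsilon$, the following four changes to $Z$ are thus negligible.

(i) Replace the sample size by an independent Poisson variable $n'$ with mean $n$, using initial segments of one sequence. Condition on $n'$, with $|n'-n|\le n^{2/3}$, and on either sample as an unordered set. A given $I^+$ contains an added or deleted point with probability at most $M^{-1/3+o(1)}$. So the affected part of $\sum L_I^2$ is negligible for both samples. From now on the sample is a Poisson process.

(ii) Replace $(\hat F-F_0)^2$ by $\hat F^2$. The difference is at most $3L_I$.

(iii) Discard all $x$ whose window contains more than $N$ points. Put $\delta=\rho/(p+1)$. By Assumption L a), the $x$ for which some point in the window has kernel value below $M^{-\delta}$ occupy a fraction at most $M^{-\gamma\delta+o(1)}$ of each cell. Their contribution is negligible by (6.2). For the other $x$, the fitted polynomial $\hat q$ satisfies $\sum_iK(u_i)\hat q(X_i)^2\le\sum_iK(u_i)$. Hence $\hat F^2\le M^{\delta+o(1)}L_{I,N+1}^2$, and their contribution is negligible too.

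(iv) Group the grid cubes into cubical blocks of side $\ell h$, where $\ell=\lceil M^{\rho/(8d)}\rceil$. By averaging over shifts, we can place the blocks so that their two outer layers carry at most a fraction $4d/\ell$ of $\sum_Ie^{-\lambda_I}$. Discard the outermost layer of each block. This is negligible by (6.4).

What remains is a sum $\sum_GZ_G$ of independent variables indexed by the blocks. Here $Z_G=M\iint\hat F^2w^*$, integrated over those $x\in\mathcal C$ in retained cells of $G$ whose window contains exactly $N$ points. Such $x$ lie in irregular cells, whatever the value of $\varepsilon$.

*Step 2: choice of the scale.* Put
$$\psi(t)=\sum_G\mathbb E\big(1-e^{-Z_G/t^2}\big).$$
Since $1-e^{-x}\le x^{r/2}$, (6.4) gives $\psi(t)\le t^{-r}M^{\rho+\varepsilon+o(1)}$ for all $r,\varepsilon\in(0,1)$. By Lemma 6.2 b), each summand is $\lesssim\ell^dt^{-1/2}$.

For a lower bound, let $t\ge\ell^d$. Take a cell $I$ outside the two outer layers, and let $x_I$ attain $\lambda_I$. By Assumption L c) and compactness, there is an interval of $y$-values, of fixed length, on which $f_0$ and $w^*$ are uniformly bounded below near $x_I$.

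Assumption X supplies a ball in the window at $x_I$. Inside the concentric ball of half the radius, choose a cube $Q'$ of side $\asymp h$. For small fixed $\delta'<\gamma/2$ and a large constant $C$, consider the event that:

- the $\delta'h$-neighborhood of the window at $x_I$ contains exactly $N$ points, all in $Q'$, with $\Lambda_N\ge Ct$ relative to $Q'$;
- the response attached to their largest Lagrange polynomial $q_j$ is in the lower third of the interval, and the other responses are in its upper third.

On this event, $\hat F(y\mid x)=q_j(x)$ for $|x-x_I|<\delta'h$ and $y$ in the middle third. Assumption L b) and the Remez inequality then give $Z_G\ge t^2$, provided $C$ is large enough.

By Theorem 2.1 and convexity of $\Omega$, the event has probability $\gtrsim\nu^Nt^{-1}e^{-\lambda_I-O(\delta'\nu)}$. For any $\varepsilon>0$, this is at least $M^{-\varepsilon}e^{-\lambda_I}/t$ if $\delta'$ is small. These lower bounds sum to at most $1$ in each block. Events for cells whose grid indices are congruent modulo $5$ are independent. Hence $\psi(t)\ge M^{\rho-\varepsilon+o(1)}/t$.

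As $\psi$ is continuous and decreasing, we can fix $t=M^{\rho+o(1)}$ with $\psi(t)=1$. Then $\ell^d=t^{1/8+o(1)}$, so the summands of $\psi(t/\alpha)$ tend to zero uniformly for fixed $\alpha$. Therefore
$$\mathbb E\exp\Big(-\alpha^2\sum_GZ_G/t^2\Big)=\exp\big(-(1+o(1))\psi(t/\alpha)\big).$$
Convergence of Laplace transforms on $[1,\infty)$ to that of a probability law implies convergence in law. It remains to prove that $\psi(t/\alpha)\to\alpha$ for $\alpha\ge1$.

*Step 3: an integral over the nodes.* For a retained cell $I\subset G$ and an $N$-set $J$ of observations, let $Z_{J,I}$ be the contribution to $Z_G$ of those $x\in I$ whose window contains exactly $J$. The function $H(a,b)=a(1-e^{-b})/b$ is Lipschitz on $0\le a\le b$ and bounded by $\min(1,a)$. Moreover,
$$1-e^{-Z_G/t^2}=\sum_{I,J}H(Z_{J,I}/t^2,Z_G/t^2).$$
Writing $I=z+h[0,1]^d$, the Mecke formula gives
$$\psi(t)=\frac{\nu^N}{N!}\sum_I\int\varphi_{I,t}(u)\,du,\qquad\varphi_{I,t}(u)=\int\mathbb EH\Big(\frac{Z_{J,I}}{t^2},\frac{Z_G}{t^2}\Big)\prod_jf(z+hu_j,y_j)\,dy_j.$$
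Here the points $J=\{(z+hu_j,y_j)\}_{j\le N}$ are added to the process.

The integrand vanishes unless $u\in Q^N$ and the original process leaves the window at some point of $I\cap\mathcal C$ empty. Call the latter event $\mathcal E_I$. Lemma 6.2, applied for every $\varepsilon$, gives $\mathbb P(\mathcal E_I)\le t^{o(1)}e^{-\lambda_I}$ uniformly in $I$. Also $Z_{J,I}\lesssim\Lambda_N(u)^2$. Thus
$$\varphi=t^{-\eta/4}e^{\lambda_I}\varphi_{I,t},\qquad\tilde\varphi=t^{-\eta/4}e^{\lambda_I}\varphi_{I,t/\alpha}$$
satisfy the size condition of Lemma 6.5. Step 4 checks its other hypothesis for small $\eta$. The lemma then yields
$$\psi(t/\alpha)=\alpha+o(1)+O\Big(\nu^Nt^{-1-\eta/4}\sum_Ie^{-\lambda_I}\Big)=\alpha+o(1),$$
as required.

*Step 4: comparison of matched pairs.* Let $(u,u')$ be matched. We may assume that $u$ is within distance $1$ of $Q^N$, since otherwise both functions vanish. Use the coordinates $(x-z)/h$. Any point that shares a window with an added point lies in a fixed cube $Q^*$.

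For a tuple $a$ of original points, let $P_a$ be the wedge product of their vectors $v$. When $|A|+|a|=N$, the scalar $E_A\wedge P_a$ is a polynomial in $a$ of degree at most $pN$. Its supremum over tuples in $Q^*$ is bounded below, because $|E_A|=1$ and the $P_a$ span the complementary exterior power.

Put $\delta=\kappa/12$, and exclude the following events:

- $Q^*$ contains more than $t^\eta$ original points;
- $|E_A(u)\wedge P_a|\le t^{-\delta}$ for some nonempty $A$ and some tuple $a$ in $Q^*$ with $|a|=N-|A|$;
- for some cell $I'$ of $G$, the original process has $L_{I'}>t^{1/2}$.

The first has superpolynomially small probability. For the other two, note that deleting points preserves $\mathcal E_I$. The Mecke formula, the Remez inequality and Theorem 2.1 therefore bound the probability of their intersection with $\mathcal E_I$ by
$$t^{o(1)}e^{-\lambda_I}\big(t^{-\delta/(pN)}+t^{-3/8}\big).\tag{6.8}$$

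Outside these events, the $N$-sets with no added point contribute $\lesssim\ell^dt$ to $Z_G$, at both $u$ and $u'$. There are $\lesssim t^{N\eta}$ other relevant sets. Each consists of a nonempty set $A$ of added points and a tuple $a$. By Cramer's rule, its Lagrange polynomials are
$$\pm r_{A,j}\,\frac{E_{A\setminus j}\wedge v(x)\wedge P_a}{E_A\wedge P_a}\quad(j\in A),\qquad\pm\frac{E_A\wedge v(x)\wedge P_{a\setminus j}}{E_A\wedge P_a}\quad(j\in a).$$
On $Q^*$, those of the first kind are $O(t^{1+2\eta+\delta})$ and those of the second kind are $O(t^\delta)$. For both kinds, the value at $u'$ differs from $\alpha$ times the value at $u$ by $O(t^{1+2\eta+2\delta-\kappa/2})$.

Since $\Omega$ is convex, the set of $x$ whose window contains exactly these points changes in volume by $O(t^{-\kappa/2})$. Summing over the sets, with the same responses at $u$ and $u'$, we obtain
$$t^{-2}\,|Z_G(u')-\alpha^2Z_G(u)|\lesssim t^{(N+4)\eta-\kappa/4}+\ell^d/t.\tag{6.9}$$
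The same bound holds for $Z_{J,I}$.

Suppose first that no node of $u$ is within $t^{-\kappa/2}$ of the rescaled boundary of $\mathcal S$. By Assumption L c), the product density changes by $O(t^{-\kappa/2})$ in $L^1(dy)$. Combine this with (6.8), (6.9), the bound on $\mathbb P(\mathcal E_I)$ and the Lipschitz property of $H$. We get $|\tilde\varphi(u)-\varphi(u')|\le t^{-2\eta}$ once $\eta$ is small in terms of $d$ and $p$.

Suppose finally that some node is that close to the boundary, so that $\mathcal S$ is convex. If $\Lambda_N(u)\le t^{1-2\eta}$, then $\tilde\varphi(u)$ and $\varphi(u')$ are both $O(t^{-4\eta})$. The remaining $u$ form the exceptional set.

To bound its volume, translate all nodes by a common vector in $[0,1]^d$. This changes $\Lambda_N$ by at most a constant factor. By convexity, only a fraction $O(t^{-\kappa/2})$ of the translations place a node that close to the boundary. Fubini's theorem and Theorem 2.1 bound the volume by $t^{-1+2\eta-\kappa/2+o(1)}\le t^{-1-\eta}$. This verifies the hypothesis of Lemma 6.5. ∎

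**Proof of Corollary 3.3.** In case i), continuity of $f$ gives $\lambda_I\ge(1-o(1))c_n\log M$ uniformly in $I$. This also proves the remark after the corollary. By Assumption L b), for each $\varepsilon>0$ there are $\gtrsim M$ cells with $\lambda_I\le(1+\varepsilon)c_n\log M$. Hence $\rho=1-c$.

In case ii), there are $O(M^{1-k/d})$ cells whose windows are cut by exactly $k$ faces. They have $\lambda_I\ge2^{d-k}\nu$, with equality for $\gtrsim M^{1-k/d}$ of them. Hence $\rho=\max_k(1-k/d-2^{-k}c)$.

In both cases, $\rho<1/4$ if $c>c^*$ and $\rho>1/4$ if $c<c^*$. Assumptions X and L imply F(1), and $nh^{d+2}\to0$ because $\nu=O(\log M)$. Apply Theorem 3.1 b), Theorem 3.2 and the convergence of types theorem. ∎

### 6.4 Proof of Theorem 4.1

The irregular cells contribute $O(\mathcal R_n)=o_p(1)$, and $\tilde s_n\xrightarrow{P}\sigma$. Put $\delta_n=(nh^{d/2})^{-1/2}$ and write $\mathcal I_i=\mathcal I_i'+\delta_nR(y\mid X_i)$, where $\mathcal I_i'$ is centered under the alternative. This splits $U^0$ into three parts.

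The part quadratic in $\mathcal I'$ converges to $N(0,\sigma^2)$ by Lemmas 6.3 and 6.4. Indeed, replacing $F_0$ by the alternative changes (6.6) by $O(\delta_n+1/\nu)$.

The linear part is a sum of $n$ conditionally independent centered terms of size $\lesssim\delta_nh^{d/2}$. Its variance is $\lesssim h^{d/2}$.

The last part is $\int_{\mathcal C_0}\int(\sum_iW_i(x)R(y\mid X_i))^2w^*+O(1/\nu)$. It converges in probability to $\iint R^2w^*$, by the Lebesgue point argument of Lemma 6.3. ∎

### 6.5 Proof of Theorem 5.1

Uniformly near $\theta_0$, the irregular cells change $U_n(\theta)$ and $\tilde s_n(\theta)$ by $O(\mathcal R_n)$. The integral in (6.6) changes by $O(|\theta-\theta_0|)$ when $\theta_0$ is replaced by $\theta$. Hence $\tilde s_n(\hat\theta)\xrightarrow{P}\sigma$.

Expand $U^0(\hat\theta)-U^0(\theta_0)$ using Assumption E. Since $\sum_i|W_i|\lesssim1$ on $\mathcal C_0$, the terms of order two or more in $\hat\theta-\theta_0$ total $O_p(h^{d/2})$.

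The first-order term in $\dot F$ is $\hat\theta-\theta_0$ times a sum of $n$ conditionally independent centered terms of size $\lesssim h^{d/2}$. It is therefore $O_p(h^{d/2})$.

Finally, $\mathbb E_X|\sum_{i\ne j}W_iW_j\mathcal I_i\mathcal I_j|\lesssim1/\nu$ on $\mathcal C_0$. The change of weight thus contributes $O_p(n^{1/2}h^{d/2}/\nu)=O_p(\nu^{-1/2})$. Theorem 4.1 with $R=0$ concludes the proof. ∎
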